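# Lipschitz regularity of convolutional networks: exponential lower bounds and tightness of layerwise estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds on the Lipschitz constant of convolutional networks grow exponentially with depth, and Scaman and Virmaux asked whether the true constant is anywhere near them. We show that the exponential growth is real. First, for a He-initialized ReLU network with $K$ convolutional layers and $c$ channels, the true constant is at least $\exp(\Omega(K/c^{2/3}))$ with high probability, even with one input channel. With $1\times1$ kernels it is polynomial in $K$. Second, for convolutional residual networks with branch scale $\beta$, it lies between $\exp(\Omega(\beta K/\sqrt c))$ and $\exp(O(\beta K))$, so the usual scaling $\beta=K^{-1/2}$ does not control it. Third, for leaky ReLU networks with non-increasing channel counts, and for all weights outside a null set, a rescaled product of spectral norms is within a constant factor per layer of the true constant. This factor does not depend on the weights, channel counts, kernel size or image size. Finally, for random leaky ReLU networks we give an explicit growth rate that does not vanish with the number of channels.

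## 1 Introduction

The Lipschitz constant of a neural network controls its worst-case sensitivity to input perturbations. Szegedy et al. [1] bounded it by the product of the spectral norms of the layers. Scaman and Virmaux [2] proved that exact computation is NP-hard, extended the product bound to computation graphs (*AutoLip*), and refined it by optimizing over activation patterns (*SeqLip*). On convolutional networks (CNNs) their bounds remained very large. For a 10-layer CNN they report an upper estimate of $8.2\cdot10^5$, while their best lower bound is about $108$. They left open whether such upper bounds are close to the truth.

Later work has mostly improved the upper bounds, notably by semidefinite programming [3]. Wang, Prakriya and Jha [4] proved approximation guarantees for two layers, but relative to the maximum over all activation patterns, whether or not an input produces them. The true constant of a general network is hard to approximate [5].

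Results on random networks suggest that exponential growth is an artifact of the bounds. At He initialization [6], the gradient at a fixed input has a second moment bounded uniformly in depth, and mean-field theory gives CNNs the same critical scale as fully connected networks [7]. For very wide bias-free fully connected networks, a line of work [8, 9, 10] has shown that the true constant grows only like the square root of the logarithm of the depth. For random CNNs, Daniely and Mehalel [11] bound the gradient from below at a fixed input and constant depth. Exponential lower bounds are known for networks with normalization layers [12], which we do not use.

We show that convolutions change the answer. Each additional layer enlarges the receptive field, and the new pixels can be used to choose the gates of that layer. This gives a fresh choice at every depth, and the gains multiply.

Section 2 fixes notation. Section 3 proves the exponential lower bound for ReLU CNNs, and Section 4 treats residual networks. Section 5 shows that, with leaky ReLU, upper bounds computed from the weights are tight up to a constant per layer. That result assumes no randomness and so applies to trained weights.

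## 2 Background and notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $L(f)$ for the Euclidean Lipschitz constant of $f$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. The activation is $\rho(t)=\max\{t,\alpha t\}$ with $\alpha\in[0,1)$. It is ReLU for $\alpha=0$ and leaky ReLU otherwise. The *gate* of a neuron is the slope of $\rho$ at its pre-activation. The longer proofs are in the appendices.

**Definition 1 (CNN).** A CNN with $K$ layers and kernel size $k$ acts on $N\times N$ images with $c_0$ channels by
$$f=T_K\circ\rho\circ\cdots\circ\rho\circ T_1,\qquad T_lh=M_lh+\text{bias},\qquad (M_lh)(p)=\sum_{t\in\{0,\dots,k-1\}^2}W_l^t\,h(p+t),$$
where $W_l^t\in\mathbb R^{c_l\times c_{l-1}}$. Layer $l$ has side $N-l(k-1)$, and $n_l$ is its number of neurons. The network is *He-initialized* if the entries of the $W_l^t$ are independent centered Gaussians of variance $2/((1+\alpha^2)k^2c_{l-1})$.

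For an interval $I$, let
$$\hat L_I=\max_{\sigma_l\in I^{n_l}}\|M_K\operatorname{diag}(\sigma_{K-1})M_{K-1}\cdots\operatorname{diag}(\sigma_1)M_1\|.$$
SeqLip is an upper bound on $\hat L_{[0,1]}$, and AutoLip is $\hat L_{AL}=\prod_l\|M_l\|$. Minimizing AutoLip over the rescalings of neurons, which leave $f$ unchanged, gives the *rescaled AutoLip* bound
$$\hat L_{RA}=\inf\prod_{l=1}^K\|\Delta_lM_l\Delta_{l-1}^{-1}\|,$$
where the $\Delta_l$ are positive diagonal matrices and $\Delta_0,\Delta_K$ are identities. Then
$$L(f)\le\hat L_{[\alpha,1]}\le\hat L_{[0,1]}\le\hat L_{[-1,1]}\le\hat L_{RA}\le\hat L_{AL}.$$

Lower bounds transfer in two ways. If $f_0$ is $f$ with its biases removed, then $f(sx)/s\to f_0(x)$ as $s\to\infty$, so $L(f)\ge L(f_0)$, as observed in [10]. Also, cropping the output of a padded network gives the unpadded one. The lower bounds of Theorems 1, 2 and 4 therefore hold with padding as well.

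## 3 The Lipschitz constant of a random CNN is exponential in depth

**Theorem 1.** *Let $f$ be a He-initialized ReLU CNN with kernel size $k\ge2$ and $1\le c_0\le c_1=\dots=c_K=c$. Assume $c\ge C$, $K\ge Cc^{1/3}$ and $N\ge2kK$. With probability at least $1-e^{-\kappa K/c^{1/3}}-Ke^{-\kappa c}$, for every choice of biases,*
$$L(f)\ge\tfrac12\exp\big(\kappa K/c^{2/3}\big).$$
*With zero biases, the Jacobian has at least this norm at an image with entries in $(0,1]$.*

No valid upper bound, whatever its computational cost, can therefore avoid exponential growth on these networks. The condition $k\ge2$ is essential.

**Proposition 1.** *Let $f$ be He-initialized with $k=1$, $K\ge2$, $c_1=\dots=c_K=c$, zero biases and any $\alpha\in[0,1)$. Then $\mathbb E\,L(f)^2\le4(cK)^{c_0}$.*

### 3.1 Steering the gates with a dark stripe

Take zero biases and restrict $f$ to images that are constant along each row. On them, $f$ acts as a one-dimensional network $g$ with taps $V_l^t=\sum_sW_l^{(t,s)}$, whose entries are independent $\mathcal N(0,2/(kc_{l-1}))$. If the output has at least $N/2$ columns, then
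$$L(f)\ge L(g)/\sqrt2.\tag{1}$$

We label a position in a hidden layer of $g$ by the center $y$ and radius $R$ of its receptive field $[y-R,y+R]$. Fix a nonzero vector $e\in\mathbb R^{c_0}$. The *left response* of a layer is its vector of pre-activations at $y$ when the input equals $e$ at $y-R$ and vanishes elsewhere. It does not depend on $y$. The *right response* is defined in the same way with $y+R$.

**Lemma 1.** *Suppose that no left or right response has a zero coordinate. Let $X:[0,\infty)\to\mathbb R$ be $\frac12$-Lipschitz, with $X(R)\ne y$ for all hidden positions $(y,R)$. Then there is an input $x(u)=s_ue$, with $s_u\in(0,1]$, at which the pre-activations at each $(y,R)$ have the signs of the left response if $y<X(R)$, and of the right response if $y>X(R)$.*

*Proof.* The two endpoints of $[X(R)-R,X(R)+R]$ move strictly outwards, without bound, as $R$ grows. Let $\varphi(u)$ be the first $R$ at which this interval contains $u$. Then $\varphi$ is strictly decreasing to the left of $X(0)$ and strictly increasing to the right.

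Suppose $y<X(R)$. Then $\varphi(y-R)>R$. Every other point of $[y-R,y+R]$ either lies between $y-R$ and $X(R)-R$ or satisfies $\varphi\le R$. So $y-R$ is the unique maximizer of $\varphi$ on the receptive field.

Set $x(u)=\Lambda^{\varphi(u)}e$. Pre-activations are continuous and positively homogeneous in the input. After division by $\Lambda^{\varphi(y-R)}$, those at $(y,R)$ therefore tend to the left response as $\Lambda\to\infty$. The case $y>X(R)$ is symmetric. Take $\Lambda$ large enough for all positions, and rescale $x$. ∎

### 3.2 From steering to growth

Lemma 1 provides two gate patterns in each layer, separated by an interface $X$ that we may choose after seeing the weights.

The exponent in Theorem 1 arises as follows. Consider a perturbation of spatial width $m$. In $O(m)$ layers the interface can move to either side of it and return. The two options change its log-norm by random amounts that differ by about $\sqrt{m/c}$, and we keep the better one. Confining the perturbation to width $m$ costs about $1/m$ over the same layers. The gain exceeds the cost once $m$ is a large multiple of $c^{1/3}$, which gives the rate $c^{-2/3}$. Appendix A contains the proof.

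## 4 Residual networks

Consider the network $f:x_0\mapsto x_K$ with $c$ channels defined by
$$x_l=x_{l-1}+\beta\,M_l'\operatorname{ReLU}(M_lx_{l-1}).$$
Here $M_l$ and $M_l'$ are independent He-initialized $3\times3$ convolutions, and the identity branch is cropped centrally. AutoLip returns $\hat L_{AL}=\prod_l(1+\beta\|M_l'\|\|M_l\|)$.

At a fixed input, a block multiplies the mean squared norm of a perturbation by at most $1+2\beta^2$. This is why $\beta=K^{-1/2}$ is regarded as the stable scaling [13]. The worst case behaves differently.

**Theorem 2.** *Let $c\ge3$, $0<\beta\le1$, $N\ge8K$ and $\delta>0$. With probability at least $1-2\delta-2K2^{-c}$,*
$$\frac\delta2\exp\Big(\frac{\kappa\beta K}{\sqrt c}\Big)\le L(f)\le\hat L_{AL}\le\frac1\delta\exp(72\beta K).$$
*The lower bound holds even for inputs restricted to one channel.*

Thus, for $K\ll2^c$, the exponent of AutoLip has the correct dependence on $\beta$ and $K$. At $\beta=K^{-1/2}$ the true constant is already $\exp(\Omega(\sqrt{K/c}))$.

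## 5 Leaky ReLU networks

In this section $0<\alpha<1$. Since $\rho$ is then a bijection, inputs can be built backwards from the output, which gives much more control over the gates.

### 5.1 Realizable activation patterns

Call a sign vector *available at layer $l$* if it is the sign vector of an element of $\ker M_{l+1}$ with no zero coordinate. The next lemma refines the usual surjectivity argument for pyramidal networks [14].

**Lemma 2.** *Let $M_1,\dots,M_{K-1}$ be surjective. Let $s_l$ be available at layer $l$ for $1\le l\le K-2$, and let $s_{K-1}$ be any sign vector. For any biases, some input has pre-activations with signs $s_l$ in every hidden layer $l$.*

*Proof.* Choose $z_{K-1}$ with signs $s_{K-1}$. Given $z_{l+1}$, solve $T_{l+1}h=z_{l+1}$. Add a large multiple of the kernel vector so that $h$ has signs $s_l$, and put $z_l=\rho^{-1}(h)$. Finally solve $T_1x=z_1$. ∎

Write a convolution row by row as $(Mh)_j=\sum_{t=0}^{k-1}H^th_{j+t}$, where $h_i$ is the $i$-th row of the image and each $H^t$ is a one-dimensional convolution.

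**Definition 2.** A convolution with $k\ge2$ is *regular* if the matrices $H^0$ and $H^{k-1}$ remain surjective after deleting any one column.

Regularity can be checked by linear algebra. If $c_l\le c_{l-1}$, it holds outside a proper algebraic set of weights. Indeed, it is a rank condition, so one example suffices. The taps $(P,-P,0,\dots,0)$ with $P=[I\ 0]$ give a surjective map that annihilates the all-ones vector, so each column is a combination of the others.

A *strip* is the set of neurons in $k-1$ consecutive rows. The following argument is analogous to the classical one for permutive cellular automata [15].

**Lemma 3.** *Let $M_{l+1}$ be regular and let $I$ be a strip of layer $l$. There is a sign vector $\tau$ on the complement of $I$ such that $(s,\tau)$ and $(s,-\tau)$ are available for every $s\in\{\pm1\}^I$. Moreover, $M_{l+1}$ is surjective.*

*Proof.* Prescribe $h$ arbitrarily on $I$, and fix any value for $M_{l+1}h$. We can solve for the other rows one at a time, moving away from $I$, using $H^{k-1}$ on one side and $H^0$ on the other. This proves surjectivity, and gives a kernel vector $h^s$ equal to $s$ on $I$.

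By regularity, neither $\ker H^0$ nor $\ker H^{k-1}$ lies in a coordinate hyperplane, so each contains a vector with no zero coordinate. Adding a suitable multiple of it at every step gives $\eta\in\ker M_{l+1}$ that vanishes exactly on $I$. Take $\tau=\operatorname{sign}\eta$, and consider $h^s\pm\Lambda\eta$ for large $\Lambda$. ∎

### 5.2 Tightness of the upper bounds

**Theorem 3.** *For every leaky ReLU CNN with regular convolutions and arbitrary biases,*
$$\hat L_{[-1,1]}\le2\Big(\frac4{1-\alpha}\Big)^{K-1}L(f)\qquad\text{and}\qquad L(f)\le\hat L_{RA}\le\Big(\frac{7.2}{1-\alpha}\Big)^KL(f).$$

The number $\hat L_{RA}^2$ is the value of a semidefinite program of size polynomial in the number of neurons. At fixed depth and fixed $\alpha$, this program therefore approximates the *true* constant within a constant factor. Some nondegeneracy is necessary: duplicate channels with opposite outgoing weights can make $f$ constant while all these bounds stay positive.

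For dense layers of decreasing width, the same method gives a smaller factor.

**Proposition 2.** *Consider a fully connected leaky ReLU network with widths $n_0\ge n_1>\dots>n_{K-1}$ and arbitrary biases. If all maximal minors of $M_1,\dots,M_{K-1}$ are nonzero, then*
$$L(f)\ge\hat L_{[\alpha,1]}\prod_{l=1}^{K-2}\frac{n_l-n_{l+1}-1}{n_l}.$$

For widths $784,512,256,1$, the maximum over all patterns thus exceeds the true constant by a factor of at most $2.01$.

### 5.3 An explicit rate for random weights

Let $q=2/(1+\alpha^2)$, and let $\theta$ be the root in $(0,1)$ of $(q-1)\theta^2+(2q-1)\theta=1$. Put
$$\lambda=\frac{1+\theta+\theta^{-1}}3=\frac{q(2+\theta)}3>1.\tag{2}$$

**Theorem 4.** *Let $f$ be a He-initialized leaky ReLU CNN with $k=3$, $c_0=\dots=c_K=c\ge3$ and $N\ge2K+1$. With probability at least $1-\delta$, for every choice of biases,*
$$L(f)^2\ge\frac\delta2\Big(\lambda\big(1-\tfrac2c\big)\Big)^K.$$

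For $\alpha=0.2$ we have $\lambda\approx1.486$, so with $64$ channels the true constant grows at least like $1.19^K$. Since $\mathbb E\hat L_{AL}\le(6\sqrt2)^K$ (Appendix C), for large $c$ and $K$ the true constant is at least a positive power of AutoLip that depends only on $\alpha$.

## 6 Conclusion

We showed that exponential growth of the Lipschitz constant is a property of random convolutional networks themselves. For regular leaky ReLU networks, including trained ones, rescaled AutoLip is correct up to a constant per layer.

These results concern the global constant. The inputs we construct have a very large dynamic range and give no information about sensitivity near natural images. Small certificates for the random networks above must therefore exclude such inputs.

We do not determine the constant of the trained AlexNet studied in [2]: it has ReLU activations, pooling and expanding layers, so Theorem 3 does not apply. We also do not know whether the rate $c^{-2/3}$ is optimal.

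## A Proof of Theorem 1

We may take zero biases and work with $g$, using (1). Let $e$ be the all-ones vector and $r=(k-1)/2$. Place the origin at the center of the input. Layer $l$ has radius $rl$, and its positions lie in $\frac12\mathbb Z$. Its left and right responses are $V_l^0a_{l-1}$ and $V_l^{k-1}b_{l-1}$, where
$$a_0=b_0=e,\qquad a_l=\rho(V_l^0a_{l-1}),\qquad b_l=\rho(V_l^{k-1}b_{l-1}).$$

Let $m=\lceil Ac^{1/3}\rceil$, where the absolute constant $A\ge2$ is chosen below. By the hypotheses we may assume $m\le c$ and $K\ge8m$. Put $w=rm$ and
$$\psi(y)=\cos\Big(\frac{\pi y}{2w}\Big)\mathbf 1_{|y|<w}.$$
Every layer has at least $kK\ge2w+1$ positions, so it extends over the whole support of $\psi$.

Given an interface $X$, let $D_l(y)$ be the diagonal gate matrix of the left response if $y<X(rl)$, and of the right response otherwise. Let $v_0$ be a unit vector supported at one position with $|y|\le\frac12$. Define
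$$v_l(y)=D_l(y)\sum_{t=0}^{k-1}V_l^tv_{l-1}(y+t-r),\qquad \mathcal E_l=\sum_y\psi(y)\|v_l(y)\|^2.$$
Then $\mathcal E_0\ge\frac12$. The gate $D_K$ is not part of the network, but it only decreases the norm. Whenever Lemma 1 applies, we therefore have
$$L(g)^2\ge\mathcal E_K.\tag{3}$$

To keep all quantities defined, we replace a vanishing $a_l$ or $b_l$ by a fixed nonzero vector, and a field with $\mathcal E_l=0$ by a fixed field of positive energy. No replacement occurs on the event used in Step 4. Let $\mathcal F_l$ be generated by the weights of the first $l$ layers.

**Step 1: the mean of one layer.** Condition on $\mathcal F_{l-1}$, and suppose that it determines $v_{l-1}$ and $X(rl)$. The rows $\omega_1,\dots,\omega_c$ of $(V_l^0,\dots,V_l^{k-1})$ are independent isotropic Gaussian vectors. Let $\bar v(y)$ be the concatenation of the vectors $v_{l-1}(y+t-r)$. Then
$$\mathcal E_l=\sum_{i=1}^c\sum_y\psi(y)\,\mathbf 1_{\langle\omega_i,d(y)\rangle>0}\,\langle\omega_i,\bar v(y)\rangle^2,\tag{4}$$
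where $d(y)$ is either $d_{\rm left}=(a_{l-1},0,\dots,0)$ or $d_{\rm right}=(0,\dots,0,b_{l-1})$. By the symmetry $\omega_i\mapsto-\omega_i$, each indicator halves the expectation. Hence
$$\mathbb E[\mathcal E_l\mid\mathcal F_{l-1}]=\frac c{c_{l-1}}\sum_{y}\|v_{l-1}(y)\|^2\,\frac1k\sum_t\psi(y-t+r).$$
On $[-3w,3w]$ we have $\psi(y)\ge\cos(\pi y/2w)$. The shifts $t-r$ are symmetric and at most $r$ in absolute value. For $|y|<w$, the addition formula for the cosine thus shows that the inner average is at least $\cos(\pi/2m)\psi(y)$. For other $y$ this is trivial. So
$$\mathcal E_l\ge\cos(\pi/2m)\,\xi_l\,\mathcal E_{l-1},\qquad\text{where }\ \xi_l=\frac{\mathcal E_l}{\mathbb E[\mathcal E_l\mid\mathcal F_{l-1}]}.\tag{5}$$

**Step 2: the fluctuations of one layer.** Let $Q(\omega)$ be the form $\sum_y\psi(y)\langle\omega,\bar v(y)\rangle^2$, normalized to have mean one. It is a convex combination of squared standard Gaussians. By (4),
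$$\xi_l=\frac1c\sum_{i=1}^cZ(\omega_i),\qquad \mathbb EZ=1,\qquad 0\le Z\le2Q.$$
Thus $Z$ has subexponential norm at most $C$, and Bernstein's inequality [16] gives
$$\mathbb P(|\xi_l-1|>s\mid\mathcal F_{l-1})\le2e^{-\kappa c\min(s,s^2)}.\tag{6}$$
Let $\zeta_l$ be the logarithm of the projection of $\xi_l$ onto $[\frac12,2]$. Then $|\zeta_l|\le2\min(|\xi_l-1|,1)$ and $|\zeta_l-(\xi_l-1)|\le C(\xi_l-1)^2$. Conditionally on $\mathcal F_{l-1}$, it follows that $\zeta_l$ has subgaussian norm at most $C/\sqrt c$, and
$$\mathbb E|\zeta_l-(\xi_l-1)|\le C/c,\qquad|\mathbb E\zeta_l|\le C/c,\qquad\mathbb E(\xi_l-1)^4\le C/c^2.\tag{7}$$

**Step 3: the gain from one choice.** Split the layers into $B\ge K/(16m)$ consecutive blocks with lengths between $8m$ and $16m$. Consider a block $l_0+1,\dots,l_0+J$, and condition on $\mathcal F_{l_0}$. We compare the two interfaces
$$X^\pm(r(l_0+j))=\tfrac18\pm\tfrac r2\min(j,J-j),\qquad0\le j\le J.$$
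Both start and end at $\frac18$ and avoid $\frac12\mathbb Z$ at these radii. Both are $\frac12$-Lipschitz after linear interpolation.

Run both options from $v_{l_0}$ with the same weights, and mark their quantities by $\pm$. Steps 1 and 2 apply to each. Summing over the block, set
$$S^\pm=\sum_l\zeta_l^\pm,\qquad U=\sum_l(\xi_l^+-\xi_l^-).$$
The terms of $U$ are martingale differences.

For $3m\le j\le5m$ we have $X^+\ge w$ and $X^-\le-w$. The whole support of $\psi$ then uses left gates in option $+$ and right gates in option $-$. Since $k\ge2$, the vectors $d_{\rm left}$ and $d_{\rm right}$ are orthogonal. The event
$$\Omega=\{\langle\omega,d_{\rm left}\rangle>0>\langle\omega,d_{\rm right}\rangle\}$$
therefore has probability $\frac14$. On it, $Z^+=2Q^+$ and $Z^-=0$.

Any standard Gaussian $\gamma$ satisfies $\mathbb P(|\gamma|<\frac18)\le\frac1{10}$, so $\mathbb E[\gamma^2\mathbf 1_\Omega]\ge\frac1{64}(\frac14-\frac1{10})$. By convex combination, the same bound holds for $\mathbb E[Q^+\mathbf 1_\Omega]$. For at least $2m$ layers of the block we thus have
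$$\mathbb E[(\xi_l^+-\xi_l^-)^2\mid\mathcal F_{l-1}]=\frac1c\,\mathbb E(Z^+-Z^-)^2\ge\frac\kappa c.$$
Hence $\mathbb EU^2\ge\kappa m/c$. Burkholder's inequality and (7) give $\mathbb EU^4\le C(m/c)^2$. By Hölder's inequality,
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge\kappa\sqrt{m/c}.$$

Define
$$Y=\max(S^+,S^-)+J\log\cos(\pi/2m).$$
Using $2\max(S^+,S^-)=S^++S^-+|S^+-S^-|$ and (7), we obtain
$$\mathbb EY\ge\kappa_1\sqrt{m/c}-C_1m/c-C_2/m,$$
with absolute constants independent of $A$. Choose $A$ so that the last term is at most a quarter of the first. For $c\ge C$ the same holds for the middle term, so
$$\mathbb EY\ge\tfrac12\kappa_1\sqrt{m/c}.$$
By Step 2, each $S^\pm$ is a sum of at most $16m$ subgaussian martingale differences and a drift of size at most $Cm/c$. So $Y-\mathbb EY$ has subgaussian norm at most $C\sqrt{m/c}$.

**Step 4: conclusion.** In each block, keep the option with the larger $S^\pm$. This choice depends only on weights up to the end of the block, so Step 3 applies to the next block. By Azuma's inequality for subgaussian differences, with probability at least $1-e^{-\kappa B}$,
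$$\sum_{\rm blocks}Y\ge\tfrac14\kappa_1B\sqrt{m/c}\ge\kappa K/c^{2/3}.$$

Each of $a_l$ and $b_l$ vanishes with conditional probability $2^{-c}$. Together with (6), this shows that the following hold outside an event of probability $Ke^{-\kappa c}$:

- all $a_l$ and $b_l$ are nonzero;
- no response has a zero coordinate;
- all $\xi_l^\pm$ lie in $[\frac12,2]$.

No replacement then occurs and $\zeta_l=\log\xi_l$. So (5) gives $\mathcal E_K\ge\frac12\exp(\kappa K/c^{2/3})$. Lemma 1 realizes the chosen interface, extended as a constant beyond the last layer. Equations (1) and (3) finish the proof. ∎

## B Proof of Proposition 1

We use Wendel's sign-flipping argument [17]; see [18] for related counts of activation regions. The network applies one map $g:\mathbb R^{c_0}\to\mathbb R^c$ to each pixel, so $L(f)=L(g)$. Let $\nu=c(K-1)$.

Freeze the gates at $\sigma\in\{\alpha,1\}^\nu$. The pre-activations become linear forms $\ell_1,\dots,\ell_\nu$, and the Jacobian becomes a matrix $J_\sigma$. Almost surely, all these forms are nonzero whenever $J_\sigma\ne0$. Call $\sigma$ *feasible* if some input gives the forms the strict signs prescribed by $\sigma$. Then
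$$L(g)^2\le\sum_\sigma\mathbf 1_{\sigma\text{ feasible}}\|J_\sigma\|_F^2.$$

Negating the incoming and outgoing weights of neuron $i$ negates $\ell_i$. It preserves the other forms, the matrix $J_\sigma$ and the law of the weights. A family of $\nu$ linear forms on $\mathbb R^{c_0}$ takes at most $2\sum_{j<c_0}\binom{\nu-1}j\le2\nu^{c_0-1}$ strict sign vectors [17]. Averaging over all negations gives
$$\mathbb EL(g)^2\le2\nu^{c_0-1}\,2^{-\nu}\sum_\sigma\mathbb E\|J_\sigma\|_F^2.$$
For uniform $\sigma$, hidden layer $l$ multiplies the expected squared Frobenius norm by $c_l/c_{l-1}$, and the last layer multiplies it by at most $2$. The initial value is $c_0$, so the average over $\sigma$ is at most $2c$. The claim follows. ∎

## C Proof of Theorem 2

**Upper bound.** A $c\times c$ Gaussian matrix with entry variance $2/(9c)$ has expected norm at most $2\sqrt2/3$ [16]. Summing over the nine taps gives $\mathbb E\|M_l\|\le6\sqrt2$. By independence, $\mathbb E\hat L_{AL}\le(1+72\beta)^K$. Markov's inequality gives the upper bound with probability at least $1-\delta$.

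**Lower bound.** Pass to the one-dimensional network $g$. Its taps $V_l^t$ and $V_l'^{\,t}$ have entry variance $2/(3c)$, and (1) holds because $N-4K\ge N/2$. Use integer positions, with $0$ an output position.

The gates of block $l$ have radius $2l-1$. The identity branch does not reach the ends of the receptive field. So the responses are $V_l^0a_{l-1}$ and $V_l^2b_{l-1}$, where $a_0=b_0=e$ is a coordinate vector and
$$a_l=\beta V_l'^{\,0}\rho(V_l^0a_{l-1}),\qquad b_l=\beta V_l'^{\,2}\rho(V_l^2b_{l-1}).$$
Outside an event of probability $2K2^{-c}$, no response has a zero coordinate. On that exceptional event we make replacements as in Appendix A.

Any sequence of values $X(2l-1)\in\{\pm\frac12\}$ extends to an interface allowed by Lemma 1. Negative positions then use left gates and positive positions use right gates. At position $0$ we may choose either, separately in each block.

Start with the perturbation $v_0$ equal to $e$ at position $0$ and zero elsewhere. Let $v_l$ be its image under the Jacobian of the first $l$ blocks. In each block, choose the option that maximizes $\|v_l(0)\|$. With $\mathcal F_l$ generated by the first $l$ blocks, we claim that
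$$\mathbb E\big[\|v_l(0)\|^{-1}\mid\mathcal F_{l-1}\big]\le(1-\kappa\beta/\sqrt c)\,\|v_{l-1}(0)\|^{-1}.\tag{8}$$

By homogeneity, assume that $v=v_{l-1}(0)$ has norm one. Condition also on $V_l$, and put $z=\sum_tV_l^tv_{l-1}(t-1)$. The two candidates for $v_l(0)$ are
$$v+G_0+G_+\qquad\text{and}\qquad v+G_0+G_-.$$
Here $G_+$ is the contribution of the channels at position $0$ that are open only in the left pattern. Likewise $G_-$ comes from those open only in the right pattern, and $G_0$ is the common part. These terms use disjoint columns of the taps $V_l'^{\,t}$, so they are independent isotropic Gaussian vectors, possibly zero.

For $c\ge3$ the function $\|\cdot\|^{-1}$ is superharmonic. Hence $\mathbb E\|x+G\|^{-1}\le\|x\|^{-1}$ for every centered isotropic Gaussian $G$. Condition on $G_+$, and bound the expectation of a minimum by the minimum of the expectations. This gives
$$\mathbb E\min_\pm\|v+G_0+G_\pm\|^{-1}\le\mathbb E\min\{\|v+G_+\|^{-1},1\}\le\mathbb E\frac1{1+\max(\langle v,G_+\rangle,0)}.\tag{9}$$

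The variable $\langle v,G_+\rangle$ is Gaussian with variance $\frac{2\beta^2}{3c}\sum_iz_i^2$, where the sum runs over channels open only in the left pattern. Now average over $V_l$. Each $z_i$ is Gaussian with variance at least $2/(3c)$. Independently for each $i$, with probability at least $\frac14-\frac1{10}$, channel $i$ belongs to the sum and $z_i^2\ge1/(96c)$. So with probability at least $\frac1{10}$ there are at least $c/20$ such channels.

It follows that $\langle v,G_+\rangle\ge\kappa\beta/\sqrt c$ with probability at least $\kappa$. With (9), this proves (8).

Iterating (8) and applying Markov's inequality gives $\|v_K(0)\|\ge\delta\exp(\kappa\beta K/\sqrt c)$ with probability at least $1-\delta$. Lemma 1 and (1) conclude. Both the input and the perturbation use only the channel $e$. ∎

## D Proofs of Theorem 3 and Proposition 2

For $s\in[-1,1]^{n_l}$, put $d(s)=\frac{1+\alpha}2\mathbf 1+\frac{1-\alpha}2s$. For a sign vector $s$, this is the corresponding vector of gates. Let $\mathcal D_l$ be the convex hull of the vectors $\pm d(s)$, where $s$ ranges over the signs allowed at layer $l$ in Lemma 2. That lemma and multilinearity give
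$$\|M_K\operatorname{diag}(\sigma_{K-1})\cdots\operatorname{diag}(\sigma_1)M_1\|\le L(f)\qquad\text{whenever all }\sigma_l\in\mathcal D_l.\tag{10}$$

**First inequality of Theorem 3.** If $s$ is available, so is $-s$. Hence $\frac{1-\alpha}2s=\frac12(d(s)-d(-s))$ belongs to $\mathcal D_l$. Averaging the two vectors $(s,\pm\tau)$ of Lemma 3 and taking convex hulls shows that
$$\tfrac{1-\alpha}2\sigma\in\mathcal D_l\quad\text{for every }\sigma\in[-1,1]^{n_l}\text{ supported in a strip}.\tag{11}$$

Split the rows of each layer into consecutive groups of $k-1$, starting at the first row. The last group may be shorter. In a hidden layer, every group lies in a strip. Output group $j$ of a convolution depends only on input groups $j$ and $j+1$. So $M_l=M_l^{(0)}+M_l^{(1)}$, where $M_l^{(i)}$ maps group $j+i$ to group $j$ for every $j$.

Expand the product defining $\hat L_{[-1,1]}$ into $2^K$ terms. Each term maps distinct input groups to distinct output groups, so its norm is the largest norm of one of its blocks. Each block has the form
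$$\Pi_KM_K\Pi_{K-1}\operatorname{diag}(\sigma_{K-1})M_{K-1}\cdots\Pi_1\operatorname{diag}(\sigma_1)M_1\Pi_0,$$
where $\Pi_l$ projects onto one group. By (10) and (11), its norm is at most $(2/(1-\alpha))^{K-1}L(f)$. Summing the $2^K$ terms proves the inequality.

**Second inequality of Theorem 3.** We use Krivine's form of Grothendieck's inequality [19, Theorem 1.f.14]. For an operator $M:E\to F$ between real Banach lattices,
$$\Big\|\big(\textstyle\sum_j|Mx_j|^2\big)^{1/2}\Big\|_F\le K_G\,\|M\|_{E\to F}\,\Big\|\big(\sum_j|x_j|^2\big)^{1/2}\Big\|_E,$$
where $K_G<1.79$ [20]. Grothendieck's inequality was applied to two-layer networks in [4]. Here we apply it once per layer.

Substituting $P_l=\Delta_l^2$ and normalizing shows that $\hat L_{RA}^2$ is the infimum of $t$ over diagonal matrices $P_l$ with
$$P_0=tI,\qquad P_K=I,\qquad M_l^\top P_lM_l\preceq P_{l-1}\quad(1\le l\le K).$$
This program is strictly feasible. By duality, its value is the maximum of $\operatorname{tr}(M_K\Gamma_{K-1}M_K^\top)$ over matrices $\Gamma_l\succeq0$ such that $\operatorname{tr}\Gamma_0=1$ and, for $1\le l<K$, the matrices $\Gamma_l$ and $M_l\Gamma_{l-1}M_l^\top$ have the same diagonal.

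Give layers $0$ and $K$ the Euclidean norm. For $\varepsilon>0$, define lattice norms on the hidden layers backwards by
$$\|z\|_{(l)}=\max_{\sigma\in[-1,1]^{n_l}}\|M_{l+1}\operatorname{diag}(\sigma)z\|_{(l+1)}+\varepsilon\|z\|.$$
In these norms $M_2,\dots,M_K$ are contractions, and the norm of $M_1$ tends to $\hat L_{[-1,1]}$ as $\varepsilon\to0$.

Take a dual feasible point and set $\Gamma_K=M_K\Gamma_{K-1}M_K^\top$. Let $g_l$ be the entrywise square root of the diagonal of $\Gamma_l$. Writing $\Gamma_{l-1}=\sum_jx_jx_j^\top$ in Krivine's inequality gives
$$\|g_l\|_{(l)}\le K_G\|M_l\|_{(l-1)\to(l)}\|g_{l-1}\|_{(l-1)}.$$
We have $\|g_0\|=1$, and $\|g_K\|^2$ is the dual objective. So $\hat L_{RA}\le K_G^K\hat L_{[-1,1]}$. Since $4K_G<7.2$, the first inequality completes the proof. ∎

**Proof of Proposition 2.** Fix $l\le K-2$, and let $I$ be any set of $n_l-n_{l+1}-1$ neurons in layer $l$. The other $n_{l+1}+1$ columns of $M_{l+1}$ span the output space and satisfy a linear relation with no zero coefficient. The vectors $h^s$ and $\eta$ from the proof of Lemma 3 therefore exist for this $I$, and its conclusion holds.

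Put $\gamma_l=|I|/n_l$. Averaging over $\pm\tau$ and over $I$ shows that the convex hull of the available vectors contains $\gamma_l[-1,1]^{n_l}$. For $s\in[-1,1]^{n_l}$ it follows that
$$\gamma_l\,d(s)=\tfrac{1+\gamma_l}2\,d(\gamma_ls)-\tfrac{1-\gamma_l}2\,d(-\gamma_ls)\in\mathcal D_l.$$
Thus $\mathcal D_l$ contains $\gamma_l[\alpha,1]^{n_l}$. Also $\mathcal D_{K-1}$ contains $[\alpha,1]^{n_{K-1}}$. Now apply (10). ∎

## E Proof of Theorem 4

All the convolutions are almost surely regular. Index rows so that row $y$ of a layer depends on rows $y-1,y,y+1$ of the previous layer, and so that the output contains row $0$. Let $I$ be the strip of rows $\{0,1\}$, and let $j(p)$ be the distance from the row of pixel $p$ to $I$. Define
$$\mathcal E(u)=\frac1q\sum_{p\in I}\|u(p)\|^2+\sum_{p\notin I}\theta^{j(p)}\|u(p)\|^2\le\|u\|^2.$$
These weights come from the homogeneous pinning model for a random walk [21].

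Let $u_K$ be a unit vector at an output pixel in row $0$, so that $\mathcal E(u_K)=1/q\ge\frac12$. For $l=K-1,\dots,0$, put $u_l=D_lM_{l+1}^\top u_{l+1}$, where $D_0$ is the identity. For $l\ge1$, Lemma 3 provides two available patterns $(\mathbf 1,\pm\tau)$. We let $D_l$ be the gate matrix of the one that gives the larger $\mathcal E(u_l)$.

By Lemma 2, one input realizes all these gates, for any biases. So $L(f)^2\ge\mathcal E(u_0)$. Note that $u_{l+1}$ depends only on $M_{l+2},\dots,M_K$.

On $I$ the gates equal $1$. Outside $I$, their squares average to $(1+\alpha^2)/2=1/q$ over the two patterns. Therefore
$$\mathcal E(u_l)\ge Q_l:=\frac1q\sum_p\theta^{j(p)}\|(M_{l+1}^\top u_{l+1})(p)\|^2,$$
and this also holds for $l=0$.

Condition on $M_{l+2},\dots,M_K$. The expectation of $\|(M_{l+1}^\top u_{l+1})(p)\|^2$ is $q/9$ times the sum of $\|u_{l+1}\|^2$ over the $3\times3$ neighborhood of $p$, with $u_{l+1}$ extended by zero. The coefficient of $\|u_{l+1}(p)\|^2$ in $\mathbb EQ_l$ is thus $(2+\theta)/3$ for $p\in I$, and $\theta^{j(p)}(1+\theta+\theta^{-1})/3$ otherwise. By (2),
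$$\mathbb EQ_l=\lambda\,\mathcal E(u_{l+1}).$$

The $c$ input channels contribute independent copies of one positive semidefinite Gaussian quadratic form to $Q_l$. After diagonalizing this form, $\xi_l=Q_l/\mathbb EQ_l$ is a convex combination of variables with law $\chi_c^2/c$. By convexity, its conditional inverse moment satisfies $\mathbb E\xi_l^{-1}\le c/(c-2)$.

Successive conditioning and Markov's inequality give $\prod_l\xi_l\ge\delta(1-2/c)^K$ with probability at least $1-\delta$. Since $\mathcal E(u_0)\ge\frac12\lambda^K\prod_l\xi_l$, the theorem follows. ∎
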